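# RNC Algorithms for Hypergraph Spanning Trees and the Steiner Problem, without Pfaffians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prömel and Steger showed that a minimum spanning tree of a 3-uniform hypergraph can be found in $\mathcal{RNC}$ if the weights are nonnegative integers given in unary. They deduced a randomized approximation scheme for binary weights and an $\mathcal{RNC}$-approximation with ratio $(1+\epsilon)\,5/3$ for the Steiner problem in networks. We give a simpler proof of these results, with the same resource bounds. The theory of Pfaffians is replaced by the observation that a certain determinant is never negative. The proof handles edges of size two and three together, so no reduction to uniform hypergraphs is needed.

## 1 Introduction

Prömel and Steger [15] approximate Steiner trees in parallel by computing minimum spanning trees in 3-uniform hypergraphs. The latter problem is a special case of weighted linear matroid parity. Lovász [9] introduced the algebraic approach to matroid parity, and Camerini, Galbiati and Maffioli [5] extended it to weights. The parallel algorithm of [15] combines this approach with the isolation technique of Mulmuley, Vazirani and Vazirani [12]. Narayanan, Saran and Vazirani [13] had also applied isolation to matroid problems.

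The analysis in [15] writes a determinant as the square of a Pfaffian and expands the Pfaffian as a signed sum over spanning trees. This expansion is essentially the Pfaffian matrix-tree theorem of Masbaum and Vaintrob [10], which also underlies the algorithm of Caracciolo, Masbaum, Sokal and Sportiello [6]. It has short proofs by Grassmann integration [1] and by a Cauchy–Binet formula for Pfaffians [11].

In this paper we show that no expansion is needed. The algorithm looks at a single monomial of the determinant, the lightest one. Since the determinant is nonnegative, this monomial has even exponents, and a degree count then shows that it is the square of a spanning tree. Nonnegativity survives the addition of a graph Laplacian, which accounts for edges of size two. This removes the auxiliary vertices and penalty weights that [15] uses for such edges.

The ingredients are known. The matrix is the sum of Lovász's matrix and Kirchhoff's. The evenness of extreme monomials of a nonnegative polynomial is classical, see Reznick [16]. Isolation for exponents larger than one is due to Klivans and Spielman [8], and the bound $5/3$ to Zelikovsky [17]. Our contribution is the use of nonnegativity in place of the Pfaffian, which we have not seen elsewhere. Everything is proved below, except for the standard parallel routines for determinants, shortest paths and graph connectivity.

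## 2 Minimum Spanning Trees in Hypergraphs with Edges of Size Two and Three

Let $H=(V,F)$ be a hypergraph on $V=\{0,\dots,n-1\}$, $n\ge2$, with $m\le n^3$ distinct edges, each a *pair* or a *triple*. For $S\subseteq F$ consider the bipartite graph on $V\cup S$ that joins every edge to its vertices. We call $S$ *connected* if this graph is connected, and a *spanning tree* if it is a tree. The graph has $n+|S|$ vertices and $\sum_{f\in S}|f|$ edges. Hence

$$S\text{ is a spanning tree}\iff S\text{ is connected and }\sum_{f\in S}(|f|-1)=n-1. \tag{1}$$

**Minimum Spanning Tree Problem**
*Input:* A hypergraph $H$ as above and weights $w:F\to\{0,\dots,W\}$, where $W\ge1$.
*Output:* A spanning tree of minimum weight.

Let $e_1,\dots,e_{n-1}$ be the unit vectors of $\mathbb R^{n-1}$, and put $e_0=0$. Every edge $f$ receives a variable $x_f$ and two matrices:

$$
\begin{aligned}
B_f&=(e_j-e_i), & C_f&=(x_f^2) && \text{if } f=\{i<j\},\\
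B_f&=(e_j-e_i\mid e_k-e_i), & C_f&=\begin{pmatrix}0&x_f\\-x_f&0\end{pmatrix} && \text{if } f=\{i<j<k\}.
\end{aligned}
$$

In both cases $\det C_f=x_f^2$. Define

$$A=\sum_{f\in F}B_fC_fB_f^{\mathsf T},\qquad D=\det A .$$

Then $D$ is a polynomial with integer coefficients. A *monomial of $D$* is a product $x^\alpha=\prod_f x_f^{\alpha_f}$ whose coefficient is nonzero. Its *support* is $\{f\mid\alpha_f>0\}$. We write $x_T=\prod_{f\in T}x_f$.

**Lemma 1.**

*(i) $D(x)\ge0$ for all real $x$.*

*(ii) Every monomial $x^\alpha$ of $D$ has connected support, has all $\alpha_f\le2$, and satisfies $\sum_f(|f|-1)\alpha_f=2(n-1)$.*

*(iii) For every spanning tree $T$, the coefficient of $x_T^2$ in $D$ is $1$.*

*Proof.* (i) For real $y$, a triple contributes zero to $y^{\mathsf T}Ay$ and a pair contributes a square. So the real eigenvalues of $A$ are nonnegative. The others come in conjugate pairs, and thus the product of all eigenvalues is nonnegative.

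(ii) Setting the variables outside a set $S\subseteq F$ to zero leaves exactly the terms of $D$ with support inside $S$. It turns $A$ into $B_SC_SB_S^{\mathsf T}$, where $B_S$ consists of the columns of the $B_f$ and $C_S$ has the diagonal blocks $C_f$, for $f\in S$. If $S$ is not connected, some component avoids the vertex $0$, and the corresponding rows of $B_S$ sum to zero. Then the determinant vanishes, so $S$ is not a support.

The variable $x_f$ enters $A$ either as $x_f$ times a matrix of rank two or as $x_f^2$ times a matrix of rank one. As the determinant is multilinear and alternating in the columns, $\alpha_f\le2$. Finally, replacing every $x_f$ by $t^{|f|-1}x_f$ multiplies $A$ by $t^2$, and hence $D$ by $t^{2(n-1)}$.

(iii) By (1) the matrix $B_T$ is square. Following a path from $0$ to $v$ expresses $e_v$ as an integer combination of its columns. So $B_T$ has an integer inverse, $\det B_T=\pm1$, and $\det(B_TC_TB_T^{\mathsf T})=\det C_T=x_T^2$. □

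Given $u:F\to\mathbb N$, let the *weight* of $x^\alpha$ be $u\cdot\alpha=\sum_fu(f)\alpha_f$. The next lemma is the step that replaces the Pfaffian.

**Lemma 2.** *If $D$ has a unique monomial of least weight, then this monomial is $x_T^2$ for a spanning tree $T$ of minimum $u$-weight.*

*Proof.* Let $x^\alpha$ be the monomial and $c\ne0$ its coefficient. Choose signs $s_f=\pm1$ and substitute $x_f=s_ft^{u(f)}$ with $t>0$. By Lemma 1(i),

$$0\le\lim_{t\to0}\;t^{-u\cdot\alpha}D=c\prod_fs_f^{\alpha_f}.$$

This holds for every choice of signs, so all $\alpha_f$ are even. By Lemma 1(ii), $x^\alpha=x_T^2$ for a connected set $T$ with $\sum_{f\in T}(|f|-1)=n-1$. Thus $T$ is a spanning tree. By Lemma 1(iii), every spanning tree $T'$ gives a monomial of weight $2u(T')$, and so $u(T)\le u(T')$. □

Uniqueness is obtained by the usual random perturbation.

**Lemma 3** (cf. [8, 12]). *Let $D\neq0$ and $u=u_0+r$, where $u_0:F\to\mathbb N_0$ is fixed and the $r(f)$ are independent and uniform in $\{1,\dots,R\}$. Then $D$ has a unique monomial of least weight with probability at least $1-3m/R$.*

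*Proof.* Fix an edge $f$ and all $r(g)$ with $g\ne f$. For each exponent $i\in\{0,1,2\}$ with which $x_f$ occurs, the least weight of a monomial with $\alpha_f=i$ is a linear function of $r(f)$ with slope $i$. There are at most three values of $r(f)$ at which two of these functions agree. So the probability that two lightest monomials differ in the exponent of $x_f$ is at most $3/R$. Now sum over $f$. □

**Algorithm 4** (Minimum Spanning Trees)
*Input:* A hypergraph $H$ with edges of size two and three, and weights $w$.
*Output:* A spanning tree of $H$ or FAILURE.

1. Let $R$ be the least power of two with $R\ge12m$. Choose $r$ as in Lemma 3 and put $u(f)=nR\,w(f)+r(f)$.
2. Compute the value $\Delta$ of $D$ at the point $x_f=2^{u(f)}$. In parallel, compute for every edge $g$ the value $\Delta_g$ obtained by taking $x_g=0$ instead.
3. If $\Delta=0$, return FAILURE. Otherwise let $2^\mu$ be the largest power of two dividing $\Delta$, and let $T=\{g\mid 2^{\mu+1}\text{ divides }\Delta_g\}$.
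4. Return $T$ if it is a spanning tree, and FAILURE otherwise.

We count resources as in [12, 15]. The determinant and adjugate of an $n\times n$ matrix with $l$-bit integer entries can be computed in $\mathcal O(\log^2n)$ time on $\mathcal O(n^{3.5}l)$ processors by Pan's randomized algorithm [14]. Like [15], we treat its output as exact. The remark at the end of this section removes that convention, and membership in $\mathcal{RNC}$ needs only the fact that integer determinants are in $\mathcal{NC}$ [2]. Time bounds are written for numbers of length polynomial in $n$. For longer numbers, here as in [15], the length also enters under the logarithm.

**Theorem 5.** *Let $H$ have edges of size two and three, weights in $\{0,\dots,W\}$, and at least one spanning tree. Then Algorithm 4 returns a minimum spanning tree with probability at least $3/4$. It takes $\mathcal O(\log^2n)$ time and*
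$$\mathcal O(m^2n^{4.5}W)\subseteq\mathcal O(mn^{7.5}W)$$
*processors. For unary or polynomially bounded weights it is an $\mathcal{RNC}$-algorithm.*

*Proof.* By Lemma 1(iii), $D\ne0$. By Lemmas 3 and 2, with probability at least $3/4$ the unique lightest monomial is $x_{T_0}^2$, where $T_0$ is a spanning tree of minimum $u$-weight. Assume that this happens. Every spanning tree has fewer than $n$ edges, so its $r$-weight is below $nR$. Therefore $T_0$ also has minimum $w$-weight.

In step 2 the term $x_{T_0}^2$, whose coefficient is $1$, takes the value $2^{2u(T_0)}$. All other terms are multiples of $2^{2u(T_0)+1}$. Hence $\mu=2u(T_0)$. Setting $x_g=0$ deletes some terms, and it deletes $x_{T_0}^2$ exactly if $g\in T_0$. So $T=T_0$.

The cost is dominated by $m+1$ determinants of order $n-1$ whose entries have $l=\mathcal O(mnW)$ bits. □

Binary weights are handled by rounding, as in [15]. In the processor counts, arithmetic on the input weights themselves is charged at unit cost.

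**Corollary 6.** *Let $H$ have edges of size two and three, nonnegative integer weights given in binary, and at least one spanning tree. For $0<\epsilon\le1$, a spanning tree of weight at most $1+\epsilon$ times the minimum can be found with probability at least $3/4$ in $\mathcal O(\log^2n)$ time on*
$$\mathcal O(m^3n^{5.5}/\epsilon)\subseteq\mathcal O(m^2n^{8.5}/\epsilon)$$
*processors. This is a fully polynomial randomized approximation scheme.*

*Proof.* For each of the at most $m$ edge weights $\lambda$, do the following in parallel. Delete the edges heavier than $\lambda$, put $\delta=\epsilon\lambda/n$, and run Algorithm 4 with the weights $w_\lambda(f)=\lceil w(f)/\delta\rceil\le\lceil n/\epsilon\rceil$. If $\lambda=0$, use $w_\lambda=0$. Return the $w$-lightest of the trees found.

Let $T^*$ be a minimum spanning tree, and consider the run in which $\lambda$ is the largest weight in $T^*$. With probability at least $3/4$ it returns a tree $T$ of minimum $w_\lambda$-weight. If $\lambda=0$, then $w(T)=0$. Otherwise

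$$w(T)\le\delta\,w_\lambda(T)\le\delta\,w_\lambda(T^*)\le w(T^*)+n\delta\le(1+\epsilon)\,w(T^*).\qquad\square$$

*Remark.* As in [12], one call of Pan's algorithm suffices. Evaluate at $x_f=4^{u(f)}$, and let $T_0$ and $\mu=2u(T_0)$ be as above. Modulo $4^{\mu+1}$, the value of $D$ is $4^\mu$, while

$$x_g\frac{\partial D}{\partial x_g}=\operatorname{tr}\Big(\operatorname{adj}(A)\,x_g\frac{\partial A}{\partial x_g}\Big)$$

is $2\cdot4^\mu$ for $g\in T_0$ and $0$ otherwise. The trace is a signed sum of at most six shifted entries of $\operatorname{adj}(A)$, each of $\mathcal O(nl)$ bits. This version needs only $\mathcal O(n^{3.5}l+mnl)\subseteq\mathcal O(mn^5W)$ processors, which is within the bound of Theorem 5 because $m\ge(n-1)/2$. Even if the single call fails with probability $1/4$, we retain the success probability $1/2$ claimed in [15].

## 3 Approximation Algorithms for the Steiner Problem

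**Steiner Problem in Networks**
*Input:* A connected network $N=(V,E;w)$ on $n$ vertices with nonnegative integer weights, and a set $K\subseteq V$ of at least two terminals.
*Output:* A tree in $N$ of minimum weight that contains $K$ and whose leaves are terminals.

Let $smt(N,K)$ be this minimum and let $d$ be the shortest-path distance in $N$. Let $H_3$ be the hypergraph on $K$ whose edges are all pairs and triples, with weights

$$c(f)=\min_{v\in V}\sum_{t\in f}d(v,t).$$

**Fact 7.** *Every spanning tree $T$ of $H_3$ yields a Steiner tree for $K$ of weight at most $c(T)$.*

*Proof.* For each $f\in T$ take shortest paths from a minimizing vertex $v$ to the terminals of $f$. The union of these paths is connected, contains $K$, and has weight at most $c(T)$. Take a spanning tree of the union and keep those of its edges that have terminals on both sides. □

The bound in the other direction is Zelikovsky's theorem; Borchers and Du [3] treat edges of any size. We include a proof by the familiar binary-tree method and claim no novelty for it.

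**Lemma 8** [17]. *$H_3$ has a spanning tree of weight at most $\frac53\,smt(N,K)$.*

*Proof.* Root a Steiner minimum tree arbitrarily. Below each terminal attach a copy of it by an edge of length zero. Split nodes with more than two children into copies joined by edges of length zero. Suppress nodes with one child, adding the two edge lengths, or deleting the node if it is the root. We obtain a tree of length $L\le smt(N,K)$ whose leaves represent the terminals and whose inner nodes have two children each. Distances in this tree are at least the corresponding distances in $N$.

For every node $v$ let $t(v)$ be a nearest leaf in its subtree, and let $h(v)$ be the distance to it. We break ties so that an inner node inherits $t(v)$ from one of its children. For an inner node $v$ with children $y,z$, put $p_v=\{t(y),t(z)\}$, and let $\ell(v)$ be the length of the tree path between these two leaves. Then $c(p_v)\le\ell(v)$ and $2h(v)\le\ell(v)$. By induction from the leaves, the pairs $p_v$ form a spanning tree on $K$.

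Let $h^*$ be the sum of $h(y)$ over all inner nodes $y$ other than the root. The number $\ell(v)$ is $h(y)+h(z)$ plus the lengths of the two edges below $v$. Summing over all inner nodes gives

$$2h^*\le\sum_v\ell(v)=L+h^*,\qquad\text{and so}\qquad h^*\le L .$$

If $y$ is an inner child of $v$, then $p_y$ and $p_v$ share exactly the terminal $t(y)$. Taking $y$ as the center shows that

$$c(p_y\cup p_v)\le\ell(y)+\ell(v)-h(y).$$

So merging the two pairs into a triple saves $h(y)$ in our bound, and by (1) it preserves the property of being a spanning tree.

The edges $yv$ between inner nodes form a tree of maximum degree at most three. Coloring them greedily from the root splits them into three matchings. The merges along one matching can be made simultaneously, and for some matching they save at least $h^*/3$. The resulting spanning tree has weight at most $L+\frac23h^*\le\frac53L$. □

**Algorithm 9** (Steiner Trees)
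*Input:* A connected network $N$ and a terminal set $K$.
*Output:* A Steiner tree for $K$ or FAILURE.

1. Compute shortest paths between all pairs of vertices, and from them the weights of $H_3$.
2. Apply Algorithm 4 to $H_3$. If it fails, return FAILURE.
3. Convert the resulting tree into a Steiner tree by Fact 7.

**Theorem 10.** *For networks with weights in $\{0,\dots,W\}$, Algorithm 9 returns a Steiner tree of weight at most $\frac53\,smt(N,K)$ with probability at least $3/4$. It takes $\mathcal O(\log^2n)$ time and $\mathcal O(n^{11.5}W)$ processors. For unary or polynomially bounded weights, and in particular for unweighted graphs, it is an $\mathcal{RNC}$-algorithm.*

*Proof.* The ratio follows from Theorem 5, Lemma 8 and Fact 7. Step 1 takes $\mathcal O(\log^2n)$ time on $\mathcal O(n^4)$ processors, using repeated $(\min,+)$ squaring for the shortest paths. Step 3 consists of a spanning tree computation in a graph and fewer than $n$ parallel connectivity computations. Step 2 dominates the cost. As $H_3$ has at most $n^3$ edges, each of weight at most $3nW$, Theorem 5 gives the stated bounds. □

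Using Corollary 6 in step 2 gives the result for binary weights.

**Corollary 11.** *For networks with nonnegative integer weights given in binary and for $0<\epsilon\le1$, a Steiner tree of weight at most $(1+\epsilon)\frac53\,smt(N,K)$ can be found with probability at least $3/4$ in $\mathcal O(\log^2n)$ time on $poly(n,1/\epsilon)$ processors.* □

For unweighted graphs these algorithms evaluate $\mathcal O(n^3)$ determinants with $\mathcal O(n^5)$-bit entries. For networks they evaluate $\mathcal O(n^6)$ determinants with $\mathcal O(n^5/\epsilon)$-bit entries. These are the counts behind the sequential bounds of [15, Corollaries 18 and 19], which therefore carry over as well. In the sequential setting stronger results have since been obtained. Iwata and Kobayashi [7] solve weighted linear matroid parity exactly in polynomial time, and Byrka, Grandoni, Rothvoß and Sanità [4] achieve the ratio $\ln4+\epsilon$ for the Steiner problem.
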